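\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\val}{val}
\newcommand{\x}{\bar{x}}
\newcommand{\y}{\bar{y}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\f}{\boldsymbol{f}}
\newcommand{\NP}{\mathcal{NP}}

\title{A polynomial-time facet separation scheme for the\\ unsplittable flow arc-set polyhedron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the generation of facets of the unsplittable flow arc-set polyhedron. Chen, Chen, Yang and Dai proved that a basic optimal solution of a certain linear program gives a most violated facet. This program has exponentially many constraints and is $\NP$-hard to solve. We show that the facet guarantee can be kept in polynomial time, with an explicit bound on the loss in violation. For every positive integer $k$, our algorithm returns a facet whose violation is within $\varphi/k$ of the maximum, where $\varphi$ depends only on the point to be separated. Its running time is a polynomial of fixed degree in the input length, times a function of $k$, the number of facility types, and the ratio of the largest demand to the smallest capacity. Within the same time bound, any valid integral inequality in which the smallest facility has coefficient $k$ can be replaced by a facet that is at least as violated. We also show that none of the three parameters can be left unrestricted. In particular, with arbitrarily many facility types it is $\NP$-hard to find even one nontrivial facet.
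\end{abstract}

\section{Introduction}

In unsplittable capacitated network design, capacity is bought on the arcs of a network in whole modules, and each commodity must travel along one path. Such models are used to plan telecommunication and freight networks; see \cite{AG,GDE}.

Consider one arc, with existing capacity $c$. Let $Q=\{1,\dots,n\}$ be the set of commodities, with demands $a_q$. Let $T=\{1,\dots,m\}$ be the set of facility types, with module capacities $b_t$. The variable $x_q$ records whether commodity $q$ uses the arc, and $y_t$ counts the installed modules of type $t$. The \emph{unsplittable flow arc-set polyhedron} is $P=\conv(X)$, where
$$X=\Big\{(x,y)\in\{0,1\}^n\times\mathbb{Z}^m_+:\ \sum_{q\in Q}a_qx_q\le\sum_{t\in T}b_ty_t+c\Big\}.$$

Several families of valid inequalities for $P$ are known. They include the c-strong inequalities of Brockm\"uller et al.\ \cite{BGW}, the $k$-split c-strong and lifted cover inequalities of Atamt\"urk and Rajan \cite{AR}, and the inequalities of van Hoesel et al.\ \cite{HKLS}. Variants of $X$ are treated in \cite{BMPU,GDE}. Chen et al.\ \cite{CCYD} separate over all of $P$, for arbitrary capacities. Given a point $(\x,\y)$, they solve
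\begin{equation}\label{sep}
v=\max\big\{\alpha^\top\x-\beta^\top\y-\gamma:\ \alpha^\top x\le\beta^\top y+\gamma\text{ is valid for }P,\ \beta_1=1\big\}.
\end{equation}
Their main theorem \cite[Theorem 1]{CCYD} states that a basic optimal solution of this linear program defines a facet of $P$. They solve \eqref{sep} in closed form in four special cases, and otherwise by row generation and lifting, in the tradition of Fenchel cuts \cite{Boyd}.

That theorem comes with no bound on the work needed to reach a basic solution, and \eqref{sep} is $\NP$-hard. Approximate separation methods for knapsack sets, such as \cite{BZ,FMMS}, return valid inequalities that need not define facets. The usual ways to turn such an inequality into a facet are lifting \cite{Padberg} and tilting \cite{CCE}. Both solve knapsack problems exactly, with coefficients that can grow at each step. Certain lifted cover facets are easy to compute \cite{Zemel}, but sequential lifting of a cover inequality is $\NP$-hard in general \cite{CD}, and recognizing knapsack facets is $\mathrm{D^p}$-complete \cite{CZ}.

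We remove the need to solve \eqref{sep} exactly. Put
\begin{equation}\label{params}
\rho=\max_{q\in Q}\lceil a_q/b_1\rceil,\qquad
\varphi=\sum_{q\in Q}\x_q(1-\x_q)+\sum_{t\in T\setminus\{1\}}\y_t .
\end{equation}
For every positive integer $k$, we compute a basic feasible solution of \eqref{sep}, and hence a facet of $P$, of value at least $v-\varphi/k$. The running time is polynomial for fixed $k$, $\rho$ and $m$, and its degree does not depend on them (Theorem \ref{main}). The number of commodities, the number of fractional coordinates and the encoding length of the data are unrestricted, and no divisibility is assumed. For the classical single-facility arc set with $c<b_1$, the dependence on $\rho$ disappears (Corollary \ref{single}). The central step loses no violation at all: it converts any valid integral inequality with $\beta_1=k$ into a facet (Theorem \ref{convert}). We know of no earlier polynomial-time algorithm that returns a facet of $P$ with such a guarantee.

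The closest work on facets with few distinct coefficients is that of Chen and Zhu \cite{CZ}. They \emph{recognize} such facets of the knapsack polytope in polynomial time, and we borrow their ordering by weight of the items with equal coefficient. To \emph{construct} a facet, we must also keep the number of distinct coefficients bounded while the inequality changes. Our main tool for this is a structural result (Theorem \ref{groups}). After $O(n^2)$ elementary integral changes, the tight points of the inequality force every facet through them to have a number of distinct coefficients that is bounded independently of $n$. The proof combines a zero-sum argument, of the kind used for proximity bounds \cite{EW}, with a parity argument, of the kind used for the continuous knapsack set in \cite{DGW}.

Sect.\ \ref{s:sep} collects basic properties of \eqref{sep} and states the main results. Sect.\ \ref{s:tight} proves the structural result, and Sect.\ \ref{s:alg} gives the algorithm. Sect.\ \ref{s:hard} presents hardness results, whose proofs are in the appendix. Sect.\ \ref{s:concl} concludes.

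Throughout, all data are rational, $n,m\ge1$, $0<a_1\le\dots\le a_n$ and $0<b_1\le\dots\le b_m$. The number $c$ may have either sign. We write $\e^q$ and $\f^t$ for the unit vectors of $\mathbb{R}^n$ and $\mathbb{R}^m$, and put $\e^I=\sum_{q\in I}\e^q$ and $\e=\e^Q$. The total encoding length of the input of an algorithm is denoted by $L$. The variable bounds and the capacity constraint are the \emph{trivial} inequalities.

\section{Separation problem for the arc-set polyhedron}\label{s:sep}

We fix a rational point $(\x,\y)$ with
\begin{equation}\label{point}
\boldsymbol{0}\le\x\le\e,\qquad \y_t\ge0\quad\text{for all }t\in T\setminus\{1\}.
\end{equation}
Every point of the linear relaxation $X_{\rm LP}$ of $X$ satisfies \eqref{point}.

\subsection{Characteristics of valid inequalities}

We identify $\pi=(\alpha,\beta,\gamma)$ with the inequality $\alpha^\top x\le\beta^\top y+\gamma$. Its \emph{slack} at $(x,y)$ is $\beta^\top y+\gamma-\alpha^\top x$. A \emph{tight point} is a point of $X$ with slack zero. If $\beta_1>0$, the \emph{violation} of $\pi$ is
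$$\viol(\pi)=(\alpha^\top\x-\beta^\top\y-\gamma)/\beta_1 .$$
Let $\Pi$ be the feasible region of \eqref{sep}. Put $U=\max\{0,\lceil(a^\top\e-c)/b_1\rceil\}$, and let $X_U$ be the set of points of $X$ with $y_t\le U$ for all $t\in T$. The first two propositions are variants of results in \cite[Sect.\ 2]{CCYD}.

\begin{proposition}\label{basic}
The following statements hold.
\begin{enumerate}
\item[\rm(i)] $\pi$ is valid if and only if $\beta\ge\boldsymbol 0$ and $\pi$ holds on $X_U$.
\item[\rm(ii)] $\Pi$ is a nonempty pointed polyhedron, and each of its vertices defines a facet of $P$.
\item[\rm(iii)] $-\y_1\le v\le U-\y_1$ and $(\x,\y+v\f^1)\in P$.
\end{enumerate}
\end{proposition}

\begin{proof}
Note that $P$ contains the full-dimensional set $[0,1]^n\times(U\f^1+\mathbb{R}^m_+)$.

(i) This inclusion forces $\beta\ge\boldsymbol 0$ in a valid inequality. Conversely, replacing each $y_t$ by $\min\{y_t,U\}$ maps $X$ into $X_U$, and it does not increase the slack if $\beta\ge\boldsymbol 0$.

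(ii) The inequality $y_1\ge0$ belongs to $\Pi$. Since $P$ is full-dimensional, the cone of valid inequalities is pointed, and it is generated by the facet-defining inequalities and $0\le1$. A vertex of its section $\beta_1=1$ spans an extreme ray, and so defines a facet.

(iii) The lower bound comes from $y_1\ge0$, and the upper bound from $(\x,U\f^1)\in P$. By the definition of $v$, the point $(\x,\y+v\f^1)$ satisfies all valid inequalities with $\beta_1>0$. It satisfies those with $\beta_1=0$ because $(\x,\y+\lambda\f^1)\in P$ for large $\lambda$.
\end{proof}

\begin{proposition}\label{clip}
Let $\pi$ be valid with $\beta_1>0$, and let $q\in Q$.
\begin{enumerate}
\item[\rm(i)] If $\alpha_q<0$, replace $\alpha_q$ by $0$. If $\alpha_q>\rho\beta_1$, subtract $\alpha_q-\rho\beta_1$ from both $\alpha_q$ and $\gamma$. Either change preserves validity and does not decrease the violation.
\item[\rm(ii)] If $x_q$ takes both values on the tight points, then $0\le\alpha_q\le\rho\beta_1$.
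\end{enumerate}
\end{proposition}

\begin{proof}
Let $(x,y)\in X$ have slack $\sigma$. If $x_q=1$, then $(x-\e^q,y)\in X$, so $\sigma+\alpha_q\ge0$. If $x_q=0$, then $(x+\e^q,y+\rho\f^1)\in X$, so $\sigma+\rho\beta_1-\alpha_q\ge0$. Taking $\sigma=0$ gives (ii).

The two changes in (i) add $\alpha_qx_q$ and $(\rho\beta_1-\alpha_q)(1-x_q)$ to the slack, respectively. By the inequalities just proved, the slack stays nonnegative on $X$. By \eqref{point}, it does not increase at $(\x,\y)$.
\end{proof}

We use two classical algorithms.
\begin{itemize}
\item[(A)] A rational mixed-integer linear program with $p$ integer variables, and any number of continuous ones, can be solved in time $p^{O(p)}L^{O(1)}$ \cite{Lenstra,Kannan,FT}.
\item[(B)] Let $K\subseteq\mathbb{R}^d$ be a polyhedron that has a description by inequalities of encoding length at most $\ell$ each, and that is given by a strong separation oracle. In oracle time polynomial in $d$ and $\ell$, one can find a point of $K$ or decide that $K$ is empty. If $K$ is pointed and a rational linear objective has a finite maximum on $K$, one can find an optimal vertex in oracle time polynomial in $d$, $\ell$ and the length of the objective \cite[Theorem 6.4.9 and Sect.\ 6.5]{GLS}.
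\end{itemize}
The next proposition is a standard application of (A).

\begin{proposition}\label{oracle}
Suppose that $\beta\ge\boldsymbol 0$ and that $\alpha$ has at most $r$ distinct entries. Prescribe binary values for some of the variables $x_q$. Among the points of $X$ with these values, one of minimum slack can be found in time $(r+m)^{O(r+m)}L^{O(1)}$. The point found lies in $X_U$.
\end{proposition}

\begin{proof}
As in Proposition \ref{basic}(i), we may impose $y_t\le U$. The problem is feasible, since one can take $y=U\f^1$. Partition the remaining commodities into at most $r$ sets $C$ on which $\alpha$ is constant. Relax their variables to $[0,1]$, and add an integer variable $\xi_C=\sum_{q\in C}x_q$ for each $C$. Solve this program by (A). Then, in each $C$, set $x_q=1$ for the $\xi_C$ commodities of least demand and $x_q=0$ for the others. This preserves $\alpha^\top x$ and does not increase $a^\top x$.
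\end{proof}

\subsection{Main results}

Fix a positive integer $k$, and put
$$M=k\rho,\qquad R=(M+1)(M+5)(2M)^{m-1}.$$
Note that $R\ge m$ and $R\ge M+1$.

\begin{theorem}\label{main}
Given $a$, $b$, $c$, $k$ and a point satisfying \eqref{point}, one can compute in deterministic time $R^{O(R)}L^{O(1)}$ a vertex $\pi^*=(\alpha^*,\beta^*,\gamma^*)$ of $\Pi$ such that
$$\viol(\pi^*)\ge v-\varphi/k .$$
The inequality $\pi^*$ defines a facet of $P$, and $\alpha^*$ has at most $R$ distinct entries.
\end{theorem}

Since $\Pi$ has finitely many vertices, the output is a basic optimal solution of \eqref{sep} for all sufficiently large $k$. Thus the setting of \cite[Theorem 1]{CCYD} is the limiting case.

Call an inequality \emph{$k$-integral} if it is valid, $\alpha$, $\beta$ and $\gamma$ are integral, and $\beta_1=k$. No bound is imposed on $\beta_2,\dots,\beta_m$ or on $\gamma$.

\begin{theorem}\label{convert}
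Given in addition a $k$-integral inequality $\pi$, one can compute in deterministic time $R^{O(R)}L^{O(1)}$ a vertex $\pi^*$ of $\Pi$ such that $\viol(\pi^*)\ge\viol(\pi)$ and $\alpha^*$ has at most $R$ distinct entries.
\end{theorem}

For instance, the $k$-split c-strong inequalities are $k$-integral. Sufficient conditions for them to define facets are given in \cite{AR}. Theorem \ref{convert} replaces a violated one by a violated facet whether or not those conditions hold.

\section{Tight points of an integral inequality}\label{s:tight}

Call a $k$-integral inequality \emph{reduced} if
\begin{enumerate}
\item[(R1)] every variable $x_q$ takes both values on the tight points; and
\item[(R2)] for all distinct $p,q\in Q$, some tight point has $x_p\ne x_q$.
\end{enumerate}
In this section, $\pi$ is a reduced inequality. By Proposition \ref{clip}(ii), the \emph{classes}
$$C_s=\{q\in Q:\alpha_q=s\},\qquad s=0,1,\dots,M,$$
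partition $Q$. Two members $i<j$ of a class are \emph{neighbours} if no member of that class lies between them. They are \emph{linked} if some tight point has $(x_i,x_j)=(0,1)$. Otherwise $(i,j)$ is a \emph{break}. Cutting every class at its breaks partitions $Q$ into \emph{groups}. We shall bound the number of groups.

Suppose that $p<q$ lie in one class and that a tight point has $(x_p,x_q)=(0,1)$. Since $a_p\le a_q$, exchanging these two values gives another tight point. We call this a \emph{swap}.

\begin{lemma}\label{noinv}
Let $(i,j)$ be a break of $C_s$, and let $p,q\in C_s$ satisfy $p\le i$ and $q\ge j$. Then no tight point has $(x_p,x_q)=(0,1)$.
\end{lemma}

\begin{proof}
Suppose that one does. If $x_i=1$, swap $p$ and $i$. Then, if $x_j=0$, swap $j$ and $q$. The resulting tight point has $(x_i,x_j)=(0,1)$, a contradiction.
\end{proof}

The next lemma shows that two tight points which differ on many members of a class can be recombined.

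\begin{lemma}\label{exchange}
Let $z=(x,y)$ and $z'=(x',y')$ be tight points. Let $I\subseteq C_s$ satisfy $|I|\ge M+2$, with $x_q=0$ and $x'_q=1$ for all $q\in I$. If $s\ge1$, assume also that
\begin{equation}\label{cong}
y_t\equiv y'_t\pmod{2s}\qquad\text{for all }t\in T\setminus\{1\}.
\end{equation}
Then, for any $q_1<q_2<q_3$ in $I$, some tight point has the values $(0,1,0)$ or $(1,0,1)$ in the coordinates $q_1,q_2,q_3$.
\end{lemma}

\begin{proof}
Put $\Delta=z'-z$. Call an integer vector $d=(d_x,d_y)$ a \emph{part} of $\Delta$ if each of its coordinates lies between $0$ and the corresponding coordinate of $\Delta$. Define its \emph{value} by $\val(d)=\alpha^\top d_x-\beta^\top d_y$. Then $\val(\Delta)=0$.

We first find a part $d^0$ that vanishes on $I$, and an integer $\ell$, such that
\begin{equation}\label{claim}
\val(d^0)=-\ell s,\qquad 1\le\ell\le|I|-1 .
\end{equation}
If $s=0$, take $d^0=\boldsymbol 0$ and $\ell=1$. Let $s\ge1$, and write
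$$\Delta=(\e^I,\boldsymbol 0)+2u+g .$$
Here $2u$ consists of the coordinates $y_t$ with $t\ge2$, and $g$ consists of the coordinate $y_1$ and the coordinates $x_q$ with $q\notin I$. By \eqref{cong}, the entries of $u$ are integers divisible by $s$. Hence $s$ divides $\val(u)$, and therefore also
\begin{equation}\label{valg}
\val(g)=-s|I|-2\val(u).
\end{equation}

Write $g$ as a sum of signed unit vectors without cancellation. Each has value at most $M$ in absolute value, because $0\le\alpha_q\le M$ and $\beta_1=k\le M$. Among any $s$ integers, some nonempty subfamily has a sum divisible by $s$. Remove such subfamilies of the unit vectors until fewer than $s$ remain. The total value of the remaining vectors is divisible by $s$, since $\val(g)$ is. We obtain $g=g^1+\dots+g^\nu$, where each $g^i$ is a sum of at most $s$ of the unit vectors, $s$ divides $\val(g^i)$, and $|\val(g^i)|\le sM$.

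The values of the partial sums $g^1+\dots+g^i$, $i=0,\dots,\nu$, run from $0$ to $\val(g)$ in steps of size at most $sM$. So one partial sum $g'$ satisfies $|\val(g')-\val(g)/2|\le sM/2$. Put $d^0=u+g'$ and $\ell=-\val(d^0)/s$. Then $d^0$ is a part of $\Delta$ that vanishes on $I$, and $\ell$ is an integer. By \eqref{valg},
$$\Big|\,\ell-\frac{|I|}{2}\,\Big|\le\frac M2 .$$
Since $|I|\ge M+2$, this proves \eqref{claim}.

Now choose $J\subseteq I$ with $|J|=\ell$ as follows. If $\ell=1$, let $J=\{q_2\}$. If $\ell\ge2$, let $J$ contain $q_1$ and $q_3$ but not $q_2$; this is possible because $\ell\le|I|-1$. The vector $d=d^0+(\e^J,\boldsymbol 0)$ is a part of $\Delta$ with value zero. Therefore $z+d$ and $z'-d$ both lie in $\{0,1\}^n\times\mathbb{Z}_+^m$ and have slack zero. Their sum is $z+z'$, so at least one of them satisfies the capacity constraint and is a tight point. In the coordinates $q_1,q_2,q_3$, one of them equals $(0,1,0)$ and the other equals $(1,0,1)$.
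\end{proof}

\begin{theorem}\label{groups}
A reduced inequality has at most $R$ groups.
\end{theorem}

\begin{proof}
Put $N=(2M)^{m-1}$. We show that each class has at most $(M+4)N$ breaks. Each of the $M+1$ classes then contains at most $(M+5)N$ groups, as required.

Suppose that $C_s$ has breaks $(i_h,j_h)$ for $h=0,1,\dots,(M+4)N$, numbered so that $i_h<j_h\le i_{h+1}$. By (R2), there is a tight point $z^h=(x^h,y^h)$ with $x^h_{i_h}\ne x^h_{j_h}$. As $(i_h,j_h)$ is a break, we have $x^h_{i_h}=1$ and $x^h_{j_h}=0$. Apply Lemma \ref{noinv} to the breaks with indices $h-1$ and $h+1$, whenever they exist. For $q\in C_s$, this gives
\begin{equation}\label{prefix}
x^h_q=1\ \text{ if }q\le i_{h-1},\qquad x^h_q=0\ \text{ if }q\ge j_{h+1}.
\end{equation}

There are $N+1$ indices $h$ divisible by $M+4$. If $s\ge1$, the vector $(y^h_2,\dots,y^h_m)$ has at most $(2s)^{m-1}\le N$ possible residues modulo $2s$. So two of these indices, $h<h'$, give points satisfying \eqref{cong}. If $s=0$, take any two of them. Let
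$$I=\{j_{h+1},j_{h+2},\dots,j_{h'-2}\}.$$
Then $|I|=h'-h-2\ge M+2\ge3$. By \eqref{prefix} and $j_{h'-2}\le i_{h'-1}$, the vector $x^h$ is zero on $I$ and $x^{h'}$ is one on $I$. Lemma \ref{exchange} therefore yields a tight point with $(x_p,x_q)=(0,1)$ for some $p<q$ in $I$. But any two members of $I$ are separated by a break, which contradicts Lemma \ref{noinv}.
\end{proof}

\section{A facet separation algorithm}\label{s:alg}

The algorithm has four steps. The last three prove Theorem \ref{convert}, and all four prove Theorem \ref{main}.
\begin{enumerate}
\item \textbf{Rounding.} Find a $k$-integral inequality with violation at least $v-\varphi/k$.
\item \textbf{Lifting and shifting.} Make it reduced without decreasing its violation.
\item \textbf{Grouping.} Use its tight points to select a face of $\Pi$ on which $\alpha$ has at most $R$ distinct entries.
\item \textbf{Row generation.} Solve \eqref{sep} exactly over this face.
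\end{enumerate}

\subsection{Rounding}

This step uses the round-or-cut technique of Carr et al.\ \cite{CFLP}, applied in the space of inequalities.

\begin{proposition}\label{round}
A $k$-integral inequality with violation at least $v-\varphi/k$ can be found in time $R^{O(R)}L^{O(1)}$.
\end{proposition}

\begin{proof}
For rational $\theta$, let
$$\Pi_\theta=\{\pi\in\Pi:\ \boldsymbol 0\le\alpha\le\rho\e,\ \viol(\pi)\ge\theta\}.$$
By Proposition \ref{clip}(i), this polyhedron is nonempty if and only if $\theta\le v$. We first give a test that either proves $\theta>v$ or \emph{succeeds}, meaning that it finds a $k$-integral inequality with violation at least $\theta-\varphi/k$.

Run the feasibility algorithm of (B) on $\Pi_\theta$, and answer a query $\pi$ as follows. If one of the constraints $\beta_1=1$, $\beta\ge\boldsymbol 0$, $\boldsymbol 0\le\alpha\le\rho\e$ and $\viol(\pi)\ge\theta$ fails, return it. Otherwise let $\delta_q=k\alpha_q-\lfloor k\alpha_q\rfloor$, and obtain $\hat\pi$ from $k\pi$ by the following additions.
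\begin{itemize}
\item If $\delta_q\le1-\x_q$, add $\delta_q$ times the inequality $-x_q\le0$. The slack at $(\x,\y)$ grows by $\delta_q\x_q\le\x_q(1-\x_q)$.
\item If $\delta_q>1-\x_q$, add $1-\delta_q$ times the inequality $x_q\le1$. The slack at $(\x,\y)$ grows by $(1-\delta_q)(1-\x_q)\le\x_q(1-\x_q)$.
\item For $t\ge2$, add $\lceil k\beta_t\rceil-k\beta_t$ times the inequality $0\le y_t$. The slack at $(\x,\y)$ grows by at most $\y_t$.
\end{itemize}
Then $\hat\alpha\in\{0,\dots,M\}^n$, $\hat\beta$ is integral, $\hat\beta_1=k$, and $\viol(\hat\pi)\ge\theta-\varphi/k$. Moreover, on $X$ the slack of $\hat\pi$ is at least $k$ times that of $\pi$.

Minimize the slack of $\hat\pi$ over $X$ by Proposition \ref{oracle}. If the minimum is negative, the minimizer lies in $X_U$ and also violates $\pi$. We return the corresponding constraint of $\Pi_\theta$. Otherwise, subtract the minimum from $\hat\gamma$. The resulting inequality is valid and has a tight point, so its constant term is an integer. We stop with success.

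If the run is never stopped, all answers are correct separation answers for $\Pi_\theta$. The algorithm then either proves that $\Pi_\theta$ is empty or outputs a point of $\Pi_\theta$. In the second case, one more query at that point succeeds. This completes the test.

We now bisect. Start with $\theta^-=-\y_1$, $\theta^+=U-\y_1$ and the inequality $0\le ky_1$. By testing the midpoint of $[\theta^-,\theta^+]$, we halve this interval while maintaining $v\le\theta^+$ and a $k$-integral inequality with violation $w\ge\theta^--\varphi/k$. Thus
$$w+\varphi/k-v\ge-(\theta^+-\theta^-).$$
If $D$ is a common denominator of the entries of $(\x,\y)$, then $kD^2(w+\varphi/k)$ is an integer. By Proposition \ref{basic}(i), $v$ is the value of a linear program whose constraints each have polynomial length. Hence the denominator of $w+\varphi/k-v$ is at most $2^{p(L)}$ for a fixed polynomial $p$. After polynomially many tests we have $\theta^+-\theta^-<2^{-p(L)}$, which forces $w+\varphi/k-v\ge0$.
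\end{proof}

\subsection{Lifting and shifting}

We tilt the inequality only in directions for which the step length is an integer. This prevents the denominators from growing.

\begin{proposition}\label{reduce}
A $k$-integral inequality can be replaced, in time $R^{O(R)}L^{O(1)}$, by a reduced inequality whose violation is at least as large.
\end{proposition}

\begin{proof}
By Proposition \ref{clip}(i), we may assume $\alpha\in\{0,\dots,M\}^n$. We make two passes.

\emph{Lifting.} For each $q\in Q$ in turn, let $\sigma_0$ and $\sigma_1$ be the minimum slacks over the points of $X$ with $x_q=0$ and with $x_q=1$. Both are nonnegative integers. Replace $\alpha_q$ by $\alpha_q+\sigma_1-\sigma_0$ and $\gamma$ by $\gamma-\sigma_0$. This subtracts $\sigma_0(1-x_q)+\sigma_1x_q$ from the slack. So the inequality remains $k$-integral, its violation does not decrease, and all tight points stay tight. Now $x_q$ takes both values on the tight points. After this pass, (R1) holds.

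\emph{Shifting.} Consider each pair of distinct commodities in turn, named so that $\x_p\ge\x_q$. Let $\sigma$ and $\sigma'$ be the minimum slacks over the points of $X$ with $(x_p,x_q)=(1,0)$ and with $(x_p,x_q)=(0,1)$. If one of them is zero, do nothing. Otherwise all tight points have $x_p=x_q$, and we replace $(\alpha_p,\alpha_q)$ by $(\alpha_p+\sigma,\alpha_q-\sigma)$. This subtracts $\sigma(x_p-x_q)$ from the slack. Again the inequality remains $k$-integral, its violation does not decrease, and all tight points stay tight. A point with $(x_p,x_q)=(1,0)$ becomes tight. After this pass, (R1) and (R2) hold.

Whenever a coefficient $\alpha_q$ has just been changed, $x_q$ takes both values on the tight points. By Proposition \ref{clip}(ii), $\alpha$ therefore stays in $\{0,\dots,M\}^n$ throughout. The vector $\beta$ never changes, and after the first step $\gamma$ is determined by a tight point in $X_U$. So all numbers have polynomial length, and each of the $O(n^2)$ minimizations is covered by Proposition \ref{oracle} with $r=M+1$.
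\end{proof}

\subsection{Grouping}

Let $\pi$ be reduced. For each pair of neighbours $i<j$, use Proposition \ref{oracle} to minimize the slack subject to $(x_i,x_j)=(0,1)$. The minimum is zero exactly when $i$ and $j$ are linked. In that case, record the minimizer and the point obtained from it by swapping $i$ and $j$. Let $W\subseteq X_U$ be the set of the at most $2n$ recorded points, and put
$$\Pi(W)=\{\pi'\in\Pi:\ \pi'\text{ has slack zero at every point of }W\}.$$

\begin{proposition}\label{face}
The set $\Pi(W)$ is a face of $\Pi$ containing $\pi/k$. For every $(\alpha',\beta',\gamma')$ with slack zero on $W$, valid or not, $\alpha'$ has at most $R$ distinct entries.
\end{proposition}

\begin{proof}
The set $\Pi(W)$ is obtained by turning constraints of $\Pi$ into equations, and all points of $W$ are tight for $\pi$. This proves the first statement. If $i$ and $j$ are linked, subtracting the equations of their two recorded points gives $\alpha'_i=\alpha'_j$. Hence $\alpha'$ is constant on each group of $\pi$, and Theorem \ref{groups} applies.
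\end{proof}

It is essential that $\Pi(W)$ is a face. Adding only the equations $\alpha'_i=\alpha'_j$ to \eqref{sep} would give a section of $\Pi$, whose vertices need not define facets of $P$.

\subsection{Row generation}

\begin{proof}[Proof of Theorem \ref{convert}]
By Proposition \ref{reduce}, we may assume that $\pi$ is reduced. Compute $W$ as above. We separate a query $\pi'$ from $\Pi(W)$ as follows. First check $\beta'_1=1$, $\beta'\ge\boldsymbol 0$ and the equations given by $W$. If they all hold, then $\alpha'$ has at most $R$ distinct entries by Proposition \ref{face}. Proposition \ref{oracle} then either proves $\pi'$ valid or finds a point of $X_U$ that violates it. This is a strong separation oracle, and each call takes time $R^{O(R)}L^{O(1)}$.

By Propositions \ref{basic} and \ref{face}, the polyhedron $\Pi(W)$ is nonempty and pointed, its constraints have polynomial length, and the violation is bounded above on it. So (B) yields a vertex $\pi^*$ of $\Pi(W)$ of maximum violation. As $\Pi(W)$ is a face of $\Pi$, the point $\pi^*$ is a vertex of $\Pi$. As $\pi/k\in\Pi(W)$, we have $\viol(\pi^*)\ge\viol(\pi)$. The bound on the number of distinct entries follows from Proposition \ref{face}.
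\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Theorem \ref{convert} to the inequality from Proposition \ref{round}. The resulting vertex defines a facet by Proposition \ref{basic}(ii).
\end{proof}

\begin{example}
We use the data of \cite[Example 2]{CCYD}: the capacity constraint $11x_1+15x_2+24x_3+50x_4\le90y_1$, and the point $\x=(0.4,0.5,0.4,0.4)$, $\y_1=0.47$. The $4$-integral inequality
$$x_1+2x_2+x_3+x_4\le4y_1$$
has violation $0.08$. Its tight points are the origin and the points $(\e^I,1)$ with $I=\{1,2,3\}$, $\{1,2,4\}$, $\{2,3,4\}$. It is reduced, but it does not define a facet. Its groups are $\{1,3,4\}$ and $\{2\}$, and $W$ consists of the three nonzero tight points. Thus $\Pi(W)$ consists of the inequalities with $\alpha=(\lambda,\mu,\lambda,\lambda)$, $\beta_1=1$ and $\gamma=2\lambda+\mu-1$, where
$$0\le\lambda\le1,\qquad\lambda\le\mu,\qquad2\lambda+\mu\ge1 .$$
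The optimal vertex is $\lambda=\mu=1/3$. It gives the facet $\frac13(x_1+x_2+x_3+x_4)\le y_1$, with violation $29/300$. In particular, the coefficients of the output need not be multiples of $1/k$.
\end{example}

\subsection{Consequences}

The first consequence bounds the cost of separating a point in terms of the ratio $\varphi/v$, which need not be known in advance.

\begin{corollary}
Suppose that $v>0$, and let $0<\varepsilon\le1$. A facet with violation at least $v/(1+\varepsilon)$ can be found within the time bound of Theorem \ref{main} for some $k=O(1+\varphi/(\varepsilon v))$.
\end{corollary}

\begin{proof}
Run the algorithm for $k=1,2,4,\dots$, and stop when the returned violation $w$ satisfies $\varepsilon w\ge\varphi/k$. Then $v\le w+\varphi/k\le(1+\varepsilon)w$. The stopping condition holds as soon as $k\ge(1+1/\varepsilon)\varphi/v$.
\end{proof}

For one facility, the reduction of demands modulo the capacity, due to Atamt\"urk and Rajan \cite{AR}, removes the parameter $\rho$.

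\begin{corollary}\label{single}
If $m=1$ and $c<b_1$, then Theorems \ref{main} and \ref{convert} hold for arbitrary demands with running time $2^{O(k^2\log(k+1))}L^{O(1)}$.
\end{corollary}

\begin{proof}
Let $\mu_q=\lceil a_q/b_1\rceil-1$ and $a'=a-b_1\mu$, so that $0<a'_q\le b_1$. Since $c<b_1$, the capacity constraint implies $y_1\ge0$ for integral $y_1$, both for $a$ and for $a'$. Hence the unimodular map $(x,y_1)\mapsto(x,y_1-\mu^\top x)$ sends $X$ onto the arc set with demands $a'$, for which $\rho=1$. This map preserves facets, $k$-integrality, violations, $\varphi$ and condition \eqref{point}. Apply the algorithm to the new set, where $R=(k+1)(k+5)$, and map the result back. As $\mu$ has at most $\rho$ distinct entries, $\alpha^*$ has at most $\rho(k+1)(k+5)\le(M+1)(M+5)$ distinct entries when $\rho=1$ or $k^2\rho\ge5$. In the remaining cases $M\le4$, and we apply the algorithm directly to $X$.
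\end{proof}

Finally, when the demands are comparable with $b_1$, the error can be measured against the installed capacity.

\begin{corollary}
Fix $m$, $\kappa\ge1$ and $\varepsilon>0$. Suppose that $c\ge0$ and $b_1/\kappa\le a_q\le\kappa b_1$ for all $q\in Q$. Given $(\x,\y)\in X_{\rm LP}$, put $\eta=\varepsilon(b^\top\y+c)/b_1$. In polynomial time, one can find a facet with violation at least $v-\eta$. If this facet is not violated, then $(\x,\y+\eta\f^1)\in P$.
\end{corollary}

\begin{proof}
We have $b_1\varphi\le\kappa\,a^\top\x+b^\top\y\le(\kappa+1)(b^\top\y+c)$ and $\rho\le\lceil\kappa\rceil$. Apply Theorem \ref{main} with $k=\lceil(\kappa+1)/\varepsilon\rceil$. If the facet is not violated, then $v\le\eta$, and Proposition \ref{basic}(iii) applies.
\end{proof}

\begin{remark}\label{limit}
The error in Theorem \ref{main} is additive. If $m=1$, $c<b_1$ and $(\x,\y)\in X_{\rm LP}$, then $v<1$, so the theorem can guarantee a violated facet only when $k>\varphi$. With two facilities, a constant $k$ can suffice even when $\varphi$ is of order $n$. For example, let $n$ be even, $a=\e$, $b=(1,n)$, $c=0$, $\x=\e^I/2$ with $|I|=n/2$, and $\y=(0,1/4)$. This point lies in $X_{\rm LP}$ and has $\varphi=n/8+1/4$. The valid inequality $\sum_{q\in I}x_q\le y_1+|I|y_2$ shows that $v\ge n/8$.
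\end{remark}

\section{Hardness results}\label{s:hard}

The algorithm runs in polynomial time when $k$, $\rho$ and $m$ are fixed. Unless $\mathcal{P}=\NP$, none of them can be left unrestricted, even if the other two equal one.

\begin{theorem}\label{hard}
Given $(\x,\y)\in X_{\rm LP}$, it is $\NP$-hard to find a facet-defining inequality with $\beta_1=1$ and violation at least $v-\varphi/k$ in each of the following cases:
\begin{enumerate}
\item[\rm(a)] $m=\rho=1$, and $k$ is given in binary;
\item[\rm(b)] $m=k=1$;
\item[\rm(c)] $k=\rho=1$ and $n=1$.
\end{enumerate}
In case {\rm(c)}, it is already $\NP$-hard to find any nontrivial facet of $P$.
\end{theorem}

Cases (a) and (b) use the familiar reduction from \textsc{Partition}; compare the hardness of membership in the knapsack polytope \cite{CZ}. The last statement shows that, with many facility types, producing a facet is hard regardless of the point to be separated.

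\section{Conclusion and future work}\label{s:concl}

For fixed $k$, $\rho$ and $m$, the facet guarantee of exact separation can be obtained in polynomial time, at a loss of at most $\varphi/k$ in violation. The whole loss arises in the rounding step. The conversion of an integral inequality into a facet loses nothing.

Two theoretical questions remain. Theorem \ref{hard} does not exclude a running time that is polynomial in $k$. We also do not know whether, for one facility, an arbitrarily small additive error independent of $\varphi$ can be achieved in polynomial time; see Remark \ref{limit}. Our results are worst-case bounds with large constants, and we have not tested the algorithm numerically. It would be useful to learn how many groups occur on benchmark instances.

\appendix
\section*{Appendix}

\subsection*{Proof of Theorem \ref{hard}(a) and (b)}

Let $w_1,\dots,w_n$ be positive integers with even sum $2B$. Deciding whether $w^\top x=B$ for some $x\in\{0,1\}^n$ is $\NP$-complete \cite{GJ}. Take
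$$m=1,\qquad a=w,\qquad c=B,\qquad(\x,\y_1)=(\e/2,0)\in X_{\rm LP},\qquad k=nb_1 .$$
In case (a), let $b_1=2B$, so that $\rho=1$. In case (b), let $b_1=1/n$, so that $k=1$. In both cases $\varphi/k=1/(4b_1)$.

If $w^\top x=B$ for some binary $x$, then $(\x,\y_1)$ is the midpoint of the points $(x,0)$ and $(\e-x,0)$ of $X$. Hence no valid inequality is violated.

Otherwise, the inequality $w^\top x\le2b_1y_1+B-1$ is valid. This is clear at points with $w^\top x\le B-1$. At all other points of $X$ we have $w^\top x-B\ge1$, and so
$$w^\top x-B+1\le2(w^\top x-B)\le2b_1y_1 .$$
Therefore $v\ge1/(2b_1)>\varphi/k$, and the returned facet is violated. So the sign of its violation decides the instance. \qed

\subsection*{Proof of Theorem \ref{hard}(c)}

Say that an integer is \emph{representable} by a list of positive integers if it is a nonnegative integer combination of them. Deciding representability is $\NP$-complete \cite{Lueker}; see also \cite[Problem MP10]{GJ}.

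\begin{lemma}\label{divisors}
It is $\NP$-hard to decide whether a positive integer $D$ is representable by $b_1,\dots,b_m$, even if every $b_t$ divides $D+1$.
\end{lemma}

\begin{proof}
Let $B$ and $w_1,\dots,w_\ell$ be positive integers. Put
$$K=2\prod_{i=1}^{\ell}w_i,\qquad u_0=KB+1,\qquad u_i=Kw_i\quad(1\le i\le\ell),\qquad B'=2KB+1 .$$
A representation of $B'$ by $u_0,\dots,u_\ell$ uses $u_0$ at most once, since $2u_0>B'$. It uses $u_0$ at least once, since $K$ does not divide $B'$. So $B'$ is representable by the $u_i$ if and only if $B$ is representable by the $w_i$. Moreover, $B'$ is coprime to every $u_i$. Indeed, $2u_0-B'=1$, while for $i\ge1$ the number $u_i$ divides $K^2$ and $B'\equiv1\pmod K$.

By the Euclidean algorithm, we can therefore compute in polynomial time a positive multiple $\Lambda$ of $\prod_{i=0}^\ell u_i$ with $\Lambda\equiv1\pmod{B'}$. Write $\Lambda=pB'+1$, where $p\ge1$. Let $b_1,\dots,b_m$ be the numbers
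$$\Lambda,\ pu_0,\ \dots,\ pu_\ell$$
in nondecreasing order, and let $D=p\Lambda-1$. Every $b_t$ divides $D+1$.

Suppose that $D=\Lambda\zeta+p\sum_iu_i\zeta_i$ with nonnegative integers $\zeta$ and $\zeta_i$. Then $\zeta\le p-1$. Since $\Lambda\equiv1\pmod p$, we also have $\zeta\equiv-1\pmod p$. Hence $\zeta=p-1$, and so $\sum_iu_i\zeta_i=(\Lambda-1)/p=B'$. Conversely, a representation of $B'$ gives one of $D$ by taking $\zeta=p-1$.
\end{proof}

Take $b$ and $D$ as in Lemma \ref{divisors}, and let $n=1$, $a_1=1/2$ and $c=1/2-D$. Then $\rho=1$ and $X=\{0,1\}\times Y$, where $Y=\{y\in\mathbb{Z}^m_+:b^\top y\ge D\}$. As $\boldsymbol 0\notin\conv(Y)$, the polyhedron $P=[0,1]\times\conv(Y)$ has a nontrivial facet. Consider the inequality
\begin{equation}\label{unique}
b^\top y\ge D+1 .
\end{equation}
If $D$ is representable, then \eqref{unique} is not valid. If $D$ is not representable, then \eqref{unique} is valid. In that case the vertices $((D+1)/b_t)\f^t$ of $\{y\ge\boldsymbol 0:b^\top y\ge D+1\}$ all lie in $Y$, so this polyhedron equals $\conv(Y)$. Thus \eqref{unique} defines the only nontrivial facet of $P$. Consequently, any one nontrivial facet decides the instance: its inequality is a positive multiple of \eqref{unique} if and only if $D$ is not representable.

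Finally, take $k=1$, $\x_1=0$ and $\y=(D/b_1)\f^1$. This point lies in $X_{\rm LP}$ and has $\varphi=0$. If $D$ is not representable, then $v=1/b_1>0$, so the required facet is violated and must be \eqref{unique}. If $D$ is representable, the required facet cannot be \eqref{unique}. This proves (c). \qed

\end{document}
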